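# A Priori Error Bounds for Local Optima in Frequency-limited Relative-error $\mathcal H_2$ Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zulfiqar et al. derived first-order necessary conditions for a local optimum of the frequency-limited $\mathcal H_2$ norm of the relative error, assuming a stable minimum phase reduced model and an invertible feedthrough matrix. This paper extends the conditions to reduced models with no pole or zero on the frequency band, adds a second-order condition, and shows that the conditions force the error to be small. For single-input single-output systems with any feedthrough, every minimal $r$-th order solution of the first-order conditions has relative error at most $Me^{-cr}$. For square multivariable systems with invertible feedthrough, every local optimum obeys such a bound, with $r$ replaced by the number of its zeros outside fixed neighborhoods of the two band edges. The constants are uniform over plants that are analytic and bounded on a given ellipse around the band and nondegenerate at one point of the band. They do not depend on the plant order. Examples show that no reduced model can guarantee better than exponential decay, and that first-order conditions do not suffice in the multivariable case.

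## 1. Introduction

Controllers for high-order plants are usually designed on a reduced-order model (ROM). Let the plant and the ROM be
$$H(s)=C(sI-A)^{-1}B+D,\qquad \tilde H(s)=\tilde C(sI-\tilde A)^{-1}\tilde B+D,$$
of orders $n$ and $r$, each with $m$ inputs and $m$ outputs. The success of the design depends on the size, within the operating bandwidth, of the relative error
$$\Delta=\tilde H^{-1}(H-\tilde H).$$
Minimizing its frequency-limited $\mathcal H_2$ norm is a nonconvex problem, so algorithms aim at a local optimum. This leaves the question of how inaccurate a local optimum can be.

For the additive $\mathcal H_2$ error, necessary conditions are known in gramian form [2] and in interpolation form [3, 4]. They have been extended to limited frequency intervals [5], frequency weights [6], general $\mathcal L_2$ norms [7], and reproducing kernel spaces [8]. For the relative error on a limited frequency interval, they are the main theorem of Zulfiqar, Du, Song, Xiao, and Sreeram [1]. These conditions are equations that a local optimum satisfies, and they do not state how large its error is. Balanced stochastic truncation has an a priori relative error bound [9], but that bound concerns one particular ROM, which need not be a local optimum.

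The closest results on the accuracy of arbitrary stationary points concern scalar, unweighted, additive approximation on the whole unit circle. Baratchart, Olivi, and Wielonsky [10] showed that, generically, all stationary points converge to the target as the order grows. Baratchart, Stahl, and Yattselev [11] found the exact asymptotic rate for a fixed function with finitely many branch points. In that setting a stationary point interpolates the target at its reflected poles. This property is lost on a limited interval, and even a rational weight can create additional stationary points [12]. We know of no corresponding bound for frequency-limited problems or for multivariable local optima.

This paper strengthens the theorem of [1] for ROMs with no pole or zero on the band.

1. Theorem 3.1 gives first- and second-order necessary conditions without assuming stability, minimum phase, or an invertible $D$. This step is elementary.
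2. Theorem 3.4 shows that, for $m=1$, every minimal solution of the first-order conditions has error at most $Me^{-cr}$. Saddle points and strictly proper plants are included.
3. Theorem 3.6 shows that, for any $m$ and invertible $D$, every local optimum has error at most $Me^{-cr_\delta}$. Here $r_\delta$ counts the zeros of the ROM at relative distance at least $\delta$ from the band edges, and the constants depend on $\delta$.

The bounds are uniform over the plant classes of Definition 2.2, and every plant covered by the theorem of [1] belongs to such a class.

The proofs use three existing ideas: the Faber transform of rational functions [13], the description of matrix approximants by inner functions [14], and the control of complex orthogonality relations by the variation of an argument [15].

## 2. Preliminaries

All systems are real, and $j=\sqrt{-1}$. The Frobenius norm is written $|\cdot|$. The band is $E=\{j\nu:|\nu|\le\Omega\}$, and
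$$\langle X,Y\rangle_E=\frac1{2\pi}\int_{-\Omega}^{\Omega}\operatorname{trace}\big(X(j\nu)Y(j\nu)^*\big)\,d\nu,\qquad \|X\|_{\mathcal H_{2,\omega}}^2=\langle X,X\rangle_E .$$
The map
$$s(z)=\tfrac{\Omega}{2}(z-z^{-1})$$
sends the unit circle $\mathbb T$ twice onto $E$, with $s(\pm j)=\pm j\Omega$. It sends $|z|>1$ conformally onto $\mathbb C\setminus E$. For $\varrho>1$, the set $E_\varrho=\{s(z):1\le|z|\le\varrho\}$ is a filled ellipse with foci $\pm j\Omega$.

### 2.1. Problem Formulation

Throughout, $H$ has no pole on $E$ and $\det H\not\equiv0$.

**Definition 2.1.** A ROM $(\tilde A,\tilde B,\tilde C,D)$ is *admissible* if $\tilde A$ has no eigenvalue in $E$ and $\det\tilde H\neq0$ on $E$. For such a ROM, put
$$R=\tilde H^{-1},\qquad \Delta=RH-I,\qquad J=\|\Delta\|^2_{\mathcal H_{2,\omega}},\qquad \varepsilon=\sqrt{\pi J/\Omega}.$$

Thus $\varepsilon$ is the root mean square of the relative error over the band. The admissible triples $(\tilde A,\tilde B,\tilde C)$ of order $r\ge1$ form an open set. A *local optimum* is a local minimizer of $J$ on this set, and a *stationary* ROM is a point of this set where the gradient of $J$ vanishes.

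**Definition 2.2.** The plant belongs to $\mathcal C(\varrho,\kappa)$ if it has no pole in $E_\varrho$ and
$$\max_{E_\varrho}|D_0^{-1}H|\le\kappa,\qquad \max_{E}|\det(D_0^{-1}H)|\ge1/\kappa .$$
Here $D_0=D$ if $D$ is invertible. Otherwise $D_0$ may be any invertible real matrix.

Every plant under consideration lies in some $\mathcal C(\varrho,\kappa)$. The definition does not restrict the order of $H$, and it allows $H$ to have zeros on the band.

### 2.2. Existing Optimality Conditions

The three conditions of [1, Theorem 3.5] are obtained by equating to zero the gradients of $J$ with respect to $\tilde A$, $\tilde B$, and $\tilde C$. There $H$ is stable, $D$ is invertible, and both $\tilde A$ and
$$A_i=\tilde A-\tilde BD^{-1}\tilde C$$
are Hurwitz. Such ROMs form an open subset of the admissible set, so their local optima are local optima in the present sense.

### 2.3. Tools from Function Theory

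A function of $s$ will also be regarded as a function of $z$. It is then *symmetric*, that is, invariant under $z\mapsto-1/z$. We write $X^*(z)=\overline{X(1/\bar z)}^{\,T}$, which is the usual adjoint on $\mathbb T$. An integral without limits is a mean over $\mathbb T$. Put
$$\langle X,Y\rangle=\int\operatorname{trace}(XY^*),\quad \|X\|^2=\langle X,X\rangle,\quad w=\tfrac\pi4|z+z^{-1}|,\quad \|X\|_w^2=\int w|X|^2 .$$
Then $\int w=1$ and $\varepsilon=\|\Delta\|_w$. The Hardy space of the disk is $\mathbb H^2$, and $P_+$ is the orthogonal projection onto it. "Analytic outside" means analytic in $|z|\ge1$, including infinity.

For $\phi$ analytic on the closed disk, we use the point estimate and the Fejér–Riesz inequality [16]:
$$|\phi(z)|^p\le\frac{\int|\phi|^p}{1-|z|^2}\quad(p=1,2),\qquad \int_{-1}^1|\phi(jt)|^2dt\le\pi\|\phi\|^2. \tag{1}$$
By reflection, they also apply to functions analytic outside.

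For $\sigma>1$, let $\gamma_\sigma$ consist of the circle $|z|=\sigma$ and the two slits $\pm j[1,\sigma]$. Extend $w$ off the imaginary axis as $\frac\pi4\operatorname{sgn}(\operatorname{Re}z)(z+z^{-1})$. If $Y$ is analytic on $1\le|z|\le\sigma$, Cauchy's theorem on the two half-annuli gives
$$\int wY=\int w(\sigma z)Y(\sigma z)-\frac14\int_1^\sigma(1-t^{-2})\big(Y(jt)+Y(-jt)\big)\,dt. \tag{2}$$
In particular,
$$\Big|\int wY\Big|\le\int_{\gamma_\sigma}|1+z^{-2}|\,|Y|\,|dz|. \tag{3}$$

The following minimum modulus estimate is classical.

**Lemma 2.3.** *Let $S_0,S_1$ be nonempty compact subsets of a bounded domain $\mathcal O$. There is a constant $M$ with the following property. Suppose that $\phi$ is analytic in $\mathcal O$, $|\phi|\le1$, and $\max_{S_0}|\phi|\ge e^{-K}$ with $K\ge1$. Then $\phi$ has at most $MK$ zeros in $S_1$. Moreover, $|\phi|\ge e^{-MK}|v|$ on $S_1$ for a monic polynomial $v$ of degree at most $MK$ whose zeros lie in $S_1$.*

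*Proof.* Take a relatively compact subdomain $\mathcal O'\supset S_0\cup S_1$, and let $g$ be the Green function of $\mathcal O$. Summing over the zeros $\zeta$ of $\phi$ in $\mathcal O'$, the function
$$u=-\log|\phi|-\sum_\zeta g(\cdot,\zeta)$$
is nonnegative by the maximum principle, and it is harmonic in $\mathcal O'$. The function $g$ has a positive lower bound on $\mathcal O'\times\mathcal O'$. Evaluating $u$ at a point where $|\phi|\ge e^{-K}$ shows that there are at most $MK$ zeros, and that $u\le K$ at that point. Harnack's inequality gives $u\le MK$ on $S_1$.

Now use $g(z,\zeta)\le\log(\operatorname{diam}\mathcal O/|z-\zeta|)$. Finally, replace each $\zeta$ by a nearest point $\zeta'\in S_1$, for which $|z-\zeta'|\le2|z-\zeta|$ on $S_1$. ∎

When $\phi$ is bounded only on compact subsets, we apply the lemma after shrinking $\mathcal O$ and rescaling $\phi$.

## 3. Main Results

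This section first derives the necessary conditions. It then transfers them to the unit circle and uses them to bound the error.

### 3.1. Necessary Conditions for a Local Optimum

For an admissible ROM, the matrix $\Psi$ below is invertible on $E$. Define
$$\Psi=\begin{bmatrix}\tilde A-sI&\tilde B\\ \tilde C&D\end{bmatrix},\qquad \Phi_1=\begin{bmatrix}0&I\end{bmatrix}\Psi^{-1},\qquad \Phi_2=\Psi^{-1}\begin{bmatrix}0\\ I\end{bmatrix},$$
$$\Gamma=\begin{bmatrix}\Gamma_{11}&\Gamma_{12}\\ \Gamma_{21}&\Gamma_{22}\end{bmatrix}=\frac1{2\pi}\int_{-\Omega}^{\Omega}\Phi_1^*\Delta H^*\Phi_2^*\,d\nu .$$

**Theorem 3.1.** *Let $D$ be arbitrary. An admissible ROM is stationary if and only if*
$$\Gamma_{11}=0,\qquad\Gamma_{12}=0,\qquad\Gamma_{21}=0. \tag{4}$$
*A local optimum satisfies (4) and, for every real $\Xi=\begin{bmatrix}\Xi_{11}&\Xi_{12}\\ \Xi_{21}&0\end{bmatrix}$,*
$$\|\Phi_1\Xi\Phi_2H\|_{\mathcal H_{2,\omega}}^2+2\langle\Phi_1\Xi\Psi^{-1}\Xi\Phi_2H,\Delta\rangle_E\ge0. \tag{5}$$
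*A local optimum with $J>0$ is a minimal realization.*

*Proof.* The lower right block of $\Psi^{-1}$ is $R$. Replacing $\Psi$ by $\Psi+t\Xi$ changes it to
$$R-t\Phi_1\Xi\Phi_2+t^2\Phi_1\Xi\Psi^{-1}\Xi\Phi_2+O(t^3).$$
The coefficient of $t$ in $J$ is therefore $-2\operatorname{trace}(\Xi\Gamma^T)$, and the coefficient of $t^2$ is the left side of (5).

Now suppose that a local optimum is uncontrollable. In suitable coordinates,
$$\tilde A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\qquad\tilde B=\begin{bmatrix}B_1\\0\end{bmatrix},\qquad\tilde C=\begin{bmatrix}C_1&C_2\end{bmatrix}.$$
Small changes of $A_2$ and $C_2$ preserve $\tilde H$, so they give further local optima. Replace $A_2$ by $A_2+tI$, and subtract the stationarity conditions for the lower block of $\tilde B$ at two values of $C_2$. With $Y=R^*\Delta H^*R^*$, this gives
$$\langle C'(sI-A_2-tI)^{-1}B',Y\rangle_E=0$$
for all small real $t$ and all real, hence all complex, $B'$ and $C'$.

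Choose the columns of $B'$ along an eigenvector of $A_2$. Then the Cauchy transform over $E$ of each entry of $\bar Y$ vanishes on a segment, and hence on $\mathbb C\setminus E$. All moments of $Y$ vanish, so $Y=0$. Since $\det H\not\equiv0$, we get $\Delta=0$. The unobservable case is the transpose of this argument. ∎

### 3.2. The Stationary Error on the Unit Circle

From here to the end of Section 3, $H\in\mathcal C(\varrho,\kappa)$, the ROM is minimal and stationary, and either $m=1$ or $D$ is invertible. Multiplying $H$ and $\tilde H$ on the left by $D_0^{-1}$ does not change $\Delta$. We may therefore take $D_0=I$, so that $D=I$ or $D=0$.

The letters $M$ and $c$ denote positive constants that may change from line to line. They depend only on $m,\varrho,\kappa$ and on the fixed radii and compact sets involved.

Let $\Lambda=w\Delta H^*$ on $\mathbb T$, and let
$$G=P_+\Lambda-\tfrac12\int\Lambda .$$
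Since $\Lambda$ is Lipschitz and symmetric, $G$ is continuous on the closed disk and
$$\Lambda(z)=G(z)+G(-1/z). \tag{6}$$
The Taylor coefficients of $G$ are real. For $\phi$ analytic on the closed disk, define the Faber transform $\mathcal S\phi=\phi(z)+\phi(-1/z)-\phi(0)$. By (6),
$$\langle Y,\Lambda\rangle=2\langle Y,G\rangle\ \text{ for symmetric }Y,\qquad \langle\mathcal S\phi,\Lambda\rangle=2\langle\phi,G\rangle. \tag{7}$$
Stationarity says that $\langle\dot R,\Lambda\rangle=0$ for every first variation $\dot R$ of $R$. We now attach an inner function $\Theta$ to the zeros of the ROM.

**The case $m=1$.** Write $\tilde H=q/p$ with $p,q$ coprime and $p$ monic of degree $r$. Write the zeros of $q$ as $s(1/\bar z_l)$ with $0<|z_l|<1$, and add $r-\deg q$ points $z_l=0$. Put
$$\Theta=\prod_{l=1}^r\frac{z-z_l}{1-\bar z_lz},\qquad T=\prod_{l=1}^r\frac{(z-z_l)(z+\bar z_l)}{jz}. \tag{8}$$
The function $q(s(z))$ is a constant multiple of $\prod_l(1-\bar z_lz)(1+\bar z_l/z)$. Hence $T$ is a nonzero constant multiple of $q\Theta$.

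**The case $D=I$.** By functional calculus, $A_i=\frac\Omega2(Z^{-1}-Z)$ for a real invertible $Z$ with spectrum in the open unit disk. Put $X=(I-zZ)^{-1}$, and define $N$ by $\tilde B=\frac\Omega2(Z+Z^{-1})N$. We have
$$sI-A_i=-\tfrac\Omega2Z^{-1}(I-zZ)(I+Z/z),\qquad (sI-A_i)\,\mathcal SX=-\tfrac\Omega2(Z+Z^{-1}).$$
Consequently,
$$R=I-\tilde C(sI-A_i)^{-1}\tilde B=I+\mathcal S(\tilde CXN). \tag{9}$$
The ROM is a smooth function of $(Z,N,\tilde C)$, so these matrices may be varied freely.

The pair $(\tilde C,Z)$ is observable. After a real similarity, $Z^TZ+\tilde C^T\tilde C=I$. Complete this pair to an orthogonal matrix $\begin{bmatrix}Z&L\\ \tilde C&\Theta_0\end{bmatrix}$, and put $\Theta=\Theta_0+z\tilde CXL$. This is the standard realization of an inner function. The map $\zeta\mapsto\tilde CX\zeta$ is an isometry onto $\mathcal K=\mathbb H^2\ominus\Theta\mathbb H^2$, and orthogonality of the block matrix gives
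$$X^*\tilde C^T\tilde CX=X+X^*-I,\qquad \Theta^*\tilde CX=z^{-1}L^TX^*. \tag{10}$$

**Lemma 3.2.** *In both cases, $\Theta^*R$ is analytic outside, $U=\Theta^*G$ belongs to $\mathbb H^2$, and*
$$\varepsilon^2\le M\int w|\Delta|. \tag{11}$$
*In the case $m=1$, $U$ vanishes at $z_1,\dots,z_r$, with multiplicity.*

*Proof.* Let $m=1$. Then $\Theta^*R$ is a multiple of $p/T$, which is analytic outside. The first variations of $R$ are $(q\dot p-p\dot q)/q^2$ with $\deg\dot p,\deg\dot q<r$. By coprimeness, their complex span is
$$\{u(s)/q(s)^2:\ \deg u<2r\}. \tag{12}$$
Every $\phi\in\mathbb H^2\ominus\Theta^2\mathbb H^2$ is a polynomial of degree less than $2r$ divided by $\prod_l(1-\bar z_lz)^2$. Hence $\mathcal S\phi$ is a rational function of $s$ whose denominator divides $q^2$. At infinity it is $O(s^{2(r-\deg q)-1})$, so it lies in (12). By (7), $G\in\Theta^2\mathbb H^2$.

Let $D=I$. The first assertion follows from (9) and (10). Varying $N$ shows that the columns of $G$ are orthogonal to $\mathcal K$, so $G\in\Theta\mathbb H^2$.

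In both cases $R-D$ is a first variation, by (12) or by scaling $N$. Since $\Delta=(R-D)H+(DH-I)$, we obtain $\varepsilon^2=\langle DH-I,w\Delta\rangle$. This gives (11). ∎

In particular, $\varepsilon\le M$. Assume that $\varepsilon>0$, and put
$$K=1+\max\{0,\log(1/\varepsilon)\},\qquad F=\Theta^*\Delta H^*,\qquad\sigma_0=\sqrt\varrho .$$
The function $F$ is analytic on $1\le|z|\le\varrho$. Since $wF-U=\Theta^*(\Lambda-G)$,
$$wF-U\ \text{ has no Fourier coefficients of positive index.} \tag{13}$$
The next estimates hold however close the zeros of the ROM are to the band.

**Proposition 3.3.**

*(a) There is a monic polynomial $v_0$ of degree at most $M$, with zeros on $\mathbb T$, such that $\|v_0R\|_w\le M$.*

*(b) We have $|F|\le M$ on each compact subset of $1<|z|<\varrho$. For each $\sigma\in(1,\varrho)$, we have $\|(1+z^{-2})F\|_{L^2(\gamma_\sigma)}\le M$.*

*(c) The function $U$ extends analytically to the slit disk $\{|z|<\sigma_0\}\setminus\gamma_{\sigma_0}$, and $|U|\le M$ on each compact subset of it.*

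*(d) We have $\max_{|z|=\sigma_0}|F|\ge e^{-MK}$ and $\max_{|z|=1/\sigma_0}|U|\ge e^{-MK}$.*

*Proof.* (a) Apply Lemma 2.3 to $\chi=\det H$ on $1/\varrho<|z|<\varrho$, with $S_0=S_1=\mathbb T$. It gives $v_0$ with $|v_0|\le M|\chi|\le M\sigma_{\min}(H)$ on $\mathbb T$. Thus $|v_0R|\le M|\Delta+I|$.

(b) The function $z^{-\deg v_0}v_0(1+z^{-2})\Theta^*R$ is analytic outside and has norm at most $M$. By (1), $|\Theta^*R|\le M$ on $|z|=\varrho$, and hence $|F|\le M$ there. On $\mathbb T$ we have $\|(1+z^{-2})F\|\le M\varepsilon$. Now apply (1) to the two halves of the Laurent series of $(1+z^{-2})F$.

(c) For $|\zeta|<1$,
$$U(\zeta)=\int wF\,\frac{z}{z-\zeta}-\tfrac12\,\overline{\Theta(0)}^{\,T}\!\int\Lambda .$$
Move the first integral to $\gamma_{\sigma_0}$ by (2), and use (b).

(d) Since $|\chi|\ge c|v_0|$ and $\deg v_0\le M$, there is a constant $\tau\in(0,1]$ with $\int|\chi|^{-\tau}\le M$. Hölder's inequality and (11) give
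$$\varepsilon^2\le M\|\chi\Delta\|_w^{\tau/2}\,\varepsilon^{1-\tau/2}\Big(\int w|\chi|^{-\tau}\Big)^{1/2}.$$
Hence $\|\chi\Delta\|_w\ge e^{-MK}$. Next, apply (7) to $Y=\chi^*\Delta\operatorname{adj}H$:
$$\|\chi\Delta\|_w^2=2\langle\Theta^*Y,U\rangle=2\int\operatorname{trace}\big(F\operatorname{adj}(H^*)\operatorname{adj}(H)\,U^*\big).$$
Moving this integral to $|z|=\sigma_0$ shows that the product of the two maxima in (d) is at least $e^{-MK}$. Each maximum is at most $M$, by (b) and (c). ∎

### 3.3. Error Bound for Single-input Single-output Systems

**Theorem 3.4.** *Let $m=1$ and $H\in\mathcal C(\varrho,\kappa)$, with $D$ arbitrary. There are $M,c>0$, depending only on $\varrho$ and $\kappa$, such that every minimal admissible ROM of order $r$ satisfying (4) has*
$$\varepsilon\le Me^{-cr}.$$
*In particular, this holds for every local optimum of order $r$.*

*Proof.* We may assume that $\varepsilon>0$, and then a local optimum is minimal by Theorem 3.1. Since $\varepsilon\le M$, it suffices to show that $r\le MK$.

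Let $0<\delta<\min\{1,(\sigma_0-1)/2\}$, to be fixed at the end. In this proof, constants that depend on $\delta$ are written $M_\delta$. The points $z_l$ are zeros of $U$. By Proposition 3.3 and Lemma 2.3, at most $M_\delta K$ of them have distance at least $\delta$ from both $j$ and $-j$.

Let $z_1,\dots,z_k$ be those with $|z_l-j|<\delta$. The $z_l$ occur in conjugate pairs, so it remains to prove $k\le M_\delta K$. Lemma 2.3 does not apply near $j$, where $U$ may have a branch point. We count oscillations on the slit instead.

Let $\phi\not\equiv0$ be analytic near $j[1,\sigma_0]$. Let $n_\alpha(\phi)$ be the number of zeros, with multiplicity, of $\operatorname{Re}(e^{j\alpha}\phi(jt))$ in $1<t<\sigma_0$. Write $\phi(jt)=a(t)e^{j\beta(t)}$ with $a,\beta$ real and analytic. The change of variables formula gives
$$\mathcal V(\phi):=\frac1\pi\int_0^\pi n_\alpha(\phi)\,d\alpha=\#\{\text{zeros of }a\text{ in }(1,\sigma_0)\}+\frac1\pi\int_1^{\sigma_0}|\beta'|\,dt. \tag{14}$$

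*Step 1: $\mathcal V(F)\le M_1K$.* By (8), $Q=TF$ is a constant multiple of $(p(s)H(s)-q(s))H(-s)$. It is therefore an analytic function of $s$ on $E_\varrho$. Stationarity in the directions $s^l/q$ of (12) gives
$$\int_{-\Omega}^{\Omega}\frac{Q(j\nu)\,\nu^l}{|q(j\nu)|^2}\,d\nu=0,\qquad0\le l<r. \tag{15}$$
Define
$$Q_\alpha(s)=\tfrac12\big(e^{j\alpha}Q(s)+e^{-j\alpha}\overline{Q(-\bar s)}\big),\qquad F_\alpha(z)=\tfrac12\big(e^{j\alpha}F(z)+e^{-j\alpha}\overline{F(-\bar z)}\big).$$
On the imaginary axis, $Q_\alpha=\operatorname{Re}(e^{j\alpha}Q)$. Since $T(jt)=\prod_l(|jt-z_l|^2/t)$ is positive for $t\ge1$, we have $Q_\alpha=TF_\alpha$.

For all but at most one $\alpha\in[0,\pi)$, $Q_\alpha$ is not identically zero. By (15) it then changes sign at least $r$ times on $E$. It has $n_\alpha(F)$ further zeros on the image of the slit.

The winding number of $T$ on every circle $|z|=\sigma>1$ is exactly $r$. By the argument principle in $E_\sigma$, the winding number of $F_\alpha$ is therefore at least $n_\alpha(F)$ for almost every $\sigma\in(\sigma_0,\varrho)$. With $\sigma_1=\varrho^{3/4}$, Jensen's formula gives
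$$n_\alpha(F)\log(\sigma_1/\sigma_0)\le\int\log|F_\alpha(\sigma_1z)|-\int\log|F_\alpha(\sigma_0z)|.$$
The first integral is at most $M$. The average of $\log|F_\alpha|$ over $\alpha$ is at least $\log(|F|/2)$. Finally, $\int\log|F(\sigma_0z)|\ge-MK$ by Proposition 3.3 and Lemma 2.3. Averaging over $\alpha$ proves Step 1.

*Step 2: an upper bound on the slit.* Put $W=\prod_{l\le k}(z-z_l)$. For $t\ge1$, the number $(jt-z_l)/j$ has positive real part and constant imaginary part. Its argument therefore has total variation less than $\pi/2$. By (14),
$$\mathcal V(F/W)\le k/2+M_1K .$$
We may assume that $k\ge10+10M_1K$. Then $\mathcal V(F/W)\le3k/5$, so the set
$$\mathcal A=\{\alpha\in[0,\pi):\ n_\alpha(F/W)\le4k/5\}$$
has measure at least $\pi/4$.

For $\alpha\in\mathcal A$, let the $t_i$ be the sign changes of $\operatorname{Re}(e^{j\alpha}F(jt)/W(jt))$ in $(1,\sigma_0)$. Let $u$ be the polynomial with $u(jt)=\prod_i(t-t_i)$. Its degree is at most $4k/5\le k-2$, so $zu/W$ is analytic outside and vanishes at infinity. By (13), and because $U/W\in\mathbb H^2$,
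$$\int wF\,\frac{zu}{W}=\int\frac UW\,zu=0 .$$
Apply (2) with $\sigma=\sigma_0$. On the circle and on the lower slit, $|u|\le(2\sigma_0)^k$ and $|W|\ge\min\{1,\sigma_0-1\}^k$. On the upper slit, multiply by $e^{j\alpha}$ and take real parts, which gives an integrand of constant sign. By Proposition 3.3(b),
$$\int_1^{\sigma_0}(t-t^{-1})\,\Big|\operatorname{Re}\frac{e^{j\alpha}F(jt)}{W(jt)}\Big|\,|u(jt)|\,dt\le M_2^k, \tag{16}$$
where $M_2$ does not depend on $\delta$.

*Step 3: a lower bound.* Restrict the integral to $I_\delta=[1+\delta,1+2\delta]$. There $t-t^{-1}\ge\delta$ and $|W(jt)|\le(3\delta)^k$. For real $t_0$, the geometric mean of $|t-t_0|$ over $I_\delta$ is at least $\delta/(2e)$. By this fact and Lemma 2.3, the geometric mean of $|F(jt)|$ is at least $e^{-M_\delta K}$.

For every real $\beta$, the mean of $\log|\cos(\alpha+\beta)|$ over $\alpha\in\mathcal A$ is at least $-4\log2$. Hence, for some $\alpha\in\mathcal A$, taking the real part in (16) reduces the geometric mean by a factor of at most $16$. The inequality between arithmetic and geometric means now gives
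$$\frac{\delta^2}{16}\,e^{-M_\delta K}\Big(\frac{\delta}{2e}\Big)^{4k/5}(3\delta)^{-k}\le M_2^k .$$
Fix $\delta$ so small that $\delta^{-1/5}\ge3e(2e)^{4/5}M_2$. Then $e^k\le16\delta^{-2}e^{M_\delta K}$, which is the required bound on $k$. ∎

### 3.4. Error Bound for Multivariable Systems

For $m>1$, first-order conditions do not suffice, as Example 2 will show. We use (5) in a direction that has almost no effect near the band edges. The next lemma supplies the needed estimate.

**Lemma 3.5.** *Let $0<\delta\le1$. There are $\eta\in(0,\min\{1,\varrho-1\})$ and $M,c>0$, depending only on $m,\varrho,\delta$, with the following property. Let $\phi$ be a scalar rational function with at most $9m\ell$ poles, counting those at infinity. Suppose that all of them lie in $|z|>1$ at distance at least $\delta$ from $\pm j$, and that $\phi$ vanishes to order at least $\ell$ at $0$, $j$, and $-j$. Then $|\phi|\le Me^{-c\ell}\|\phi\|$ on*
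$$\Sigma=\{|z|\le1/(1+\eta)\}\cup\{|z-j|\le\eta\}\cup\{|z+j|\le\eta\}.$$

*Proof.* On the first disk, apply (1) to $z^{-\ell}\phi$.

For the other two, let $\mathcal B$ be the Blaschke product with the poles of $\phi$. A factor with a finite pole $\lambda$ has squared modulus
$$1+\frac{(|z|^2-1)(|\lambda|^2-1)}{|z-\lambda|^2},$$
and a pole at infinity contributes the factor $z$. For $\eta$ small in terms of $m$ and $\delta$, it follows that $|\mathcal B|\le(3/2)^\ell$ on $|z\mp j|\le4\eta$.

The function $\phi$ is analytic in the closed unit disk, and $\phi/\mathcal B$ is analytic outside with the same norm. Hence the area integral of $|\phi|^2$ over $|z\mp j|\le4\eta$ is at most $M(3/2)^{2\ell}\|\phi\|^2$. The mean value inequality gives $|\phi|\le M(3/2)^\ell\|\phi\|$ on $|z\mp j|\le2\eta$. Schwarz's lemma gains a factor $2^{-\ell}$ on $|z\mp j|\le\eta$. ∎

**Theorem 3.6.** *Let $H\in\mathcal C(\varrho,\kappa)$ be $m\times m$ with $D$ invertible, and let $0<\delta\le1$. For an admissible ROM, let $r_\delta$ be the number of eigenvalues $\lambda$ of $A_i$, with multiplicity, for which $|\lambda-j\Omega|\ge\delta\Omega$ and $|\lambda+j\Omega|\ge\delta\Omega$. There are $M,c>0$, depending only on $m,\varrho,\kappa,\delta$, such that every minimal admissible ROM satisfying (4) and (5) has*
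$$\varepsilon\le Me^{-cr_\delta}.$$
*In particular, this holds for every local optimum.*

*Proof.* Assume that $\varepsilon>0$, and use the coordinates (9). Put $\ell=\lfloor(r_\delta-2)/(6m)\rfloor$. It suffices to derive a contradiction from $\ell\ge M_0K$, where $M_0$ is a sufficiently large constant. Take $\eta$ from Lemma 3.5, and put
$$\sigma=1+\eta,\qquad\mathbb T'=\{z\in\mathbb T:\ |z-j|\ge\eta,\ |z+j|\ge\eta\}.$$

*Step 1: choice of a state direction.* By the real Schur form, $Z^T$ has a real invariant subspace of dimension $6m\ell+1$ or $6m\ell+2$ whose eigenvalues correspond to eigenvalues of $A_i$ counted by $r_\delta$. For $\xi$ in this subspace, define one column and two rows:
$$g=\tilde CX\xi,\qquad\mu=z\xi^TXL,\qquad y=\xi^TXN .$$
By (10), $\mu=g^*\Theta$, so $|\mu|=|g|$ on $\mathbb T$. Each entry of $\mu$ and $y$ has at most $8m\ell$ poles. They lie at distance at least $\delta$ from $\pm j$, because $s(z)\mp j\Omega=\Omega(z\mp j)^2/(2z)$.

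Requiring these $2m$ entries to vanish to order $\ell$ at $0$ and $\pm j$ imposes at most $6m\ell$ real linear conditions. Fix $\xi\ne0$ satisfying them, and put
$$a=\big\|\,|U|\,|\mu|\,\big\|,\qquad b=\|yH\|_w .$$
Neither $U$ nor $g$ is identically zero, so $a>0$.

Apply Lemma 2.3 with $S_1=\mathbb T'$ to a suitable entry of $U$ and to $\det H$, and multiply the two polynomials. This gives a monic $v$ of degree at most $MK\le\ell$, with zeros in $\mathbb T'$, such that
$$|v|\le e^{MK}\min\{|U|,\sigma_{\min}(H)\}\quad\text{on }\mathbb T'.$$
Lemma 3.5 applies to the entries of $v\mu$ and $vy$. For large $\ell$, it shows that $\mathbb T'$ carries at least half of their squared norms. Since $w\ge c$ on $\mathbb T'$,
$$\|v\mu\|\le e^{MK}a,\qquad\|vy\|\le e^{MK}b. \tag{17}$$
We also have $|v|\ge e^{-MK}$ on $\gamma_\sigma$ and on its reflection in $\mathbb T$. The reflection and the two slits lie in $\Sigma$. Thus Lemma 3.5 gives a number $\vartheta=e^{MK-c\ell}$ such that
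$$|\mu^*|\le\vartheta a,\ \ |y^*|\le\vartheta b\ \text{ on }\gamma_\sigma,\qquad|\mu|\le\vartheta a,\ \ |y|\le\vartheta b\ \text{ on }\pm j[1,\sigma]. \tag{18}$$
For any fixed $M'$, the product $e^{M'K}\vartheta$ is as small as desired once $M_0$ is large.

*Step 2: the first-order conditions make $b$ small.* The function $gy$ is the first variation of $\tilde CXN$ in the direction $\dot Z=\xi\xi^TZ$, $\dot N=\xi\xi^TN$. It vanishes at $0$, so (7) gives
$$\int w\,g^*\Delta H^*y^*=0 .$$
By (9) and (10), $g^*R=y+h$ with $h$ analytic outside. Hence
$$b^2=-\int wYy^*,\qquad\text{where}\quad Y=(hH-g^*)H^*=\mu F-yHH^*. \tag{19}$$
The first expression shows that $Y$ is analytic on $1\le|z|\le\varrho$. On the slits, the second expression and (18) give $|Y|\le a|F|+Mb$.

To bound $Y$ on $|z|=\sigma$, note that $|h|\le|\mu||R|+|y|$ on $\mathbb T$. The Cauchy–Schwarz inequality, Proposition 3.3(a), and (17) give
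$$\int w\,|vv_0|\,(|h|+|g^*|)\le e^{MK}(a+b).$$
Multiply $h$ and $g^*$ by $z^{-\deg(vv_0)}vv_0(1+z^{-2})$, and apply (1) with $p=1$ in the exterior. This yields $|Y|\le e^{MK}(a+b)$ on $|z|=\sigma$. Now (3), (18), (19), and Proposition 3.3(b) give
$$b^2\le e^{MK}\vartheta\,b\,(a+b). \tag{20}$$

*Step 3: the second-order condition bounds $a$ by $b$.* Fix indices $i,l\le m$ and a real vector $\zeta$. Consider the perturbation
$$Z+tLe_i\xi^T,\qquad N+t\zeta e_l^T,\qquad\tilde C+t\Theta_0e_i\xi^T .$$
Put $\mu_i=\mu e_i$. By the Sherman–Morrison formula, $\tilde CX$ becomes $\tilde CX+t\,\Theta e_i\xi^TX/(1-t\mu_i)$. Thus $\tilde CXN$ changes by $t\phi_1+t^2\phi_2+O(t^3)$, where
$$\phi_1=\Theta e_iy+\tilde CX\zeta e_l^T,\qquad\phi_2=\Theta e_i\big(\mu_iy+\xi^TX\zeta\,e_l^T\big).$$
Conditions (4) and (5) make the coefficient of $t^2$ in $\varepsilon^2$ nonnegative. By (7), this says that
$$\|(\mathcal S\phi_1)H\|_w^2+4\langle\mu_iy,e_i^TU\rangle+4\langle\xi^TX\zeta,U_{il}\rangle\ge0. \tag{21}$$

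Since $y(0)=0$ and $H$ is symmetric, the first term is at most $8b^2+M|\zeta|^2$. By (13), (3), and (18),
$$|\langle\mu_iy,e_i^TU\rangle|=\Big|\int w\,e_i^TFy^*\mu_i^*\Big|\le M\vartheta^2ab .$$
By (10), $\langle\xi^TX\zeta,U_{il}\rangle=\langle\tilde CX\zeta,U_{il}g\rangle$.

Let $P_{\mathcal K}$ be the orthogonal projection onto $\mathcal K$. All Taylor coefficients are real, so $\zeta$ can be chosen to make $\tilde CX\zeta$ a small negative constant multiple of $P_{\mathcal K}(U_{il}g)$. Then (21) gives
$$\|P_{\mathcal K}(U_{il}g)\|^2\le M(b^2+\vartheta^2ab). \tag{22}$$

The component of $U_{il}g$ in $\Theta\mathbb H^2$ has norm $\|P_+(U_{il}\mu^*)\|$. By (13), this equals $\|P_+(wF_{il}\mu^*)\|$. For a vector polynomial $f$ with $\|f\|=1$, estimates (3), (18), and (1) give
$$\Big|\int wF_{il}f^*\mu^*\Big|\le\vartheta a\,\|(1+z^{-2})F\|_{L^2(\gamma_\sigma)}\|f^*\|_{L^2(\gamma_\sigma)}\le M\vartheta a .$$
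So this component has norm at most $M\vartheta a$. Adding (22) and summing over $i$ and $l$, we obtain
$$a^2\le M(b^2+\vartheta^2ab+\vartheta^2a^2).$$
For small $\vartheta$, this implies $a\le Mb$, and hence $b>0$. Then (20) gives $1\le e^{MK}\vartheta$, which is false when $M_0$ is large. ∎

**Remark 1.** We have $r_\delta=r$ if every zero $\lambda$ of the ROM satisfies $|\operatorname{Re}\lambda|\ge\delta|\lambda|$ or $|\operatorname{Re}\lambda|\ge\delta\Omega$. Zeros arbitrarily close to the interior of the band are also counted by $r_\delta$. We have not proved that $r_\delta$ can always be replaced by $r$ when $m>1$.

### 3.5. Pointwise Relative Error

Robustness tests use the error at each frequency, and a small mean square error does not by itself exclude narrow peaks. Stationarity excludes them away from the band edges and the zeros of the plant.

**Corollary 3.7.** *Under the assumptions of Theorem 3.4 or Theorem 3.6, let $0<\theta<1$. Then, with $M$ depending only on $m,\varrho,\kappa,\theta$,*
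$$\sigma_{\min}(H(j\nu))\,|\Delta(j\nu)|\le M\varepsilon^{2/3}\qquad\text{for }|\nu|\le\theta\Omega .$$

*Proof.* We may assume that $\varepsilon>0$. We have $\|U\|=\|G\|\le M\varepsilon$. On the two arcs of $\mathbb T$ that correspond to $|\nu|\le\theta\Omega$, Proposition 3.3(c) gives $|U|+|U'|\le M$. If $|U|=u$ at a point of these arcs, then $|U|\ge u/2$ on an arc of length $cu$. Hence $u^3\le M\varepsilon^2$. Now use (6), the identity $|G|=|U|$ on $\mathbb T$, and the bound $w\ge c$ on the arcs. ∎

## 4. Examples

Both examples use the $n$-th order systems
$$h_n(s)=\Big[1+\tau_n\Big(\frac{2\varrho\Omega-s}{2\varrho\Omega+s}\Big)^n\Big]^{-1},\qquad\tau_n=\tfrac12\,3^{-n}.$$
On $E_\varrho$ and in the closed right half-plane, $2/3\le|h_n|\le2$. Thus $h_n$ is stable and minimum phase, and it belongs to $\mathcal C(\varrho,3)$.

### 4.1. Example 1

This example shows that exponential decay is the best possible guarantee. On the band,
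$$\operatorname{Re}h_n^{-1}(j\nu)-1=\tau_n\cos\Big(2n\arctan\frac{\nu}{2\varrho\Omega}\Big).$$
Given $r$, take the least $n$ for which the cosine completes $2r+1$ periods on the band. Then $n\le Mr$. Put $H=h_n$.

For any admissible ROM of order $r$, the function $\operatorname{Re}R(j\nu)-1$ changes sign at most $2r$ times. It therefore does not change sign on one of the periods. On the part of that period where the cosine has the opposite sign and modulus at least $1/2$, we have $|\Delta|=|H||R-H^{-1}|\ge\tau_n/3$. This part has length at least $2\pi\varrho\Omega/(3n)$. Hence
$$\varepsilon\ge\frac{\tau_n}{3\sqrt n}\ge e^{-Mr}$$
for every admissible ROM of order $r$.

Thus, for $\kappa\ge3$, guaranteeing a small tolerance $\epsilon$ over the scalar class $\mathcal C(\varrho,\kappa)$ requires order at least $c\log(1/\epsilon)$, even with global optimization. By Theorem 3.4, every minimal stationary ROM of order at least $M\log(1/\epsilon)$ meets that tolerance.

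### 4.2. Example 2

This example shows that Theorem 3.6 needs the second-order condition. Take
$$H=\operatorname{diag}(h_r,h_1)\in\mathcal C(\varrho,9),\qquad\tilde H=\operatorname{diag}(h_r,h_1(\infty)).$$
The ROM is stable and minimum phase, has McMillan degree $r$, and has $r_\delta=r$. In a minimal realization, the second column of $\tilde B$ and the second row of $\tilde C$ vanish. Every first variation of $\tilde H$, and hence of $R$, therefore has a zero $(2,2)$ entry. Since
$$\Delta=\operatorname{diag}\big(0,\ h_1/h_1(\infty)-1\big),$$
the ROM satisfies (4). Its error is positive and independent of $r$. By Theorem 3.6, it violates (5) for all large $r$.

## 5. Conclusion

For plants in $\mathcal C(\varrho,\kappa)$ and ROMs with no pole or zero on the band, the optimality conditions for the frequency-limited relative error imply an a priori error bound. For scalar systems, every minimal stationary ROM is exponentially accurate in its order. For square systems with invertible feedthrough, every local optimum is exponentially accurate in the number of its zeros away from the band edges. The bounds apply to any such ROM, however it is computed, but they do not assert that a local optimum exists at every order. Finding sharp constants, and removing the restriction at the band edges for multivariable systems, remain open.
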